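# Gradient Descent on Gated Networks of Optimal Width: Convergence from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for overparametrized networks usually keep the weights near their initial values and need many more parameters than data points. We remove both restrictions for one hidden layer of gated linear units, such as GLU, SwiGLU or GEGLU, with a linear skip connection. Suppose the gate vectors are held at distinct norms. For almost every set of $n$ inputs in $\mathbb R^d$, $d\ge70$, and for all labels, we prove that at width $(1+O(d^{-1/3}))\,n/d$ every critical point with nonzero squared loss is a strict saddle. No relation between $n$ and $d$ is needed, and the width is asymptotically within a factor of two of what interpolation requires. It follows that projected gradient descent with weight decay $\lambda$ converges, from almost every initialization of any size, to a network with residual $O(\lambda)$. Its linear weights have minimum norm for the gates it has learned. For perturbed inputs with $n=O(d^2)$ and monotone gates, we give polynomial bounds. Without gates, spurious local minima persist up to width $n-2d+1$.

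## 1. Introduction

A network with $m$ hidden units and inputs in $\mathbb R^d$ has about $md$ weights. One therefore hopes that gradient descent (GD) can fit $n$ arbitrary labels once $m$ is of order $n/d$. Oymak and Soltanolkotabi (2020) observed this in experiments and left it open. Montanari and Zhong (2022) list it among the basic questions of the area.

The usual analysis compares the network with its linearization at initialization. Satpathi and Srikant (2021), for example, show that GD on a ReLU network ends near the minimum norm solution of that linearization, at a width that grows like $(dn)^{10}$. An argument of this kind loses control of the loss once the features move substantially.

The linearization of a ReLU network is a sum of terms $(u_k^Tx)\,\mathbf 1\{w_k(0)^Tx\ge0\}$, each a linear function multiplied by a frozen gate. In this paper the gates are smooth and are trained too. The resulting gated linear units (Dauphin et al., 2017; Shazeer, 2020) are widely used in the feedforward layers of language models. We show that, at width about $n/d$, the training loss has a direction of negative curvature at every non-optimal critical point, wherever it lies. GD can therefore move the features arbitrarily far without being trapped.

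### 1.1 Related work

- **Convergence near initialization:** Du et al. (2019) prove convergence for ReLU networks at width of order $n^6$. Munteanu et al. (2022) reach $n^2$ with a coupled initialization. For smooth activations and random inputs with $d\le n\le cd^2$, Oymak and Soltanolkotabi (2020) need $md\gtrsim n^2$. With $n\,\mathrm{polylog}(n)$ parameters, there are results for the linearized model, for suitably scaled initializations and for approximate memorization (Montanari and Zhong, 2022; Bombari et al., 2022; Daniely, 2020).

- **Convergence far from initialization:** Chizat and Bach (2018) study the infinite width limit. Dana et al. (2025) allow any initialization scale when $d\gtrsim n^2$, and Town et al. (2026) treat orthogonal inputs.

- **Loss landscapes:** This is the closest line of work. Results for general activations need a layer of width about $n$ (Nguyen and Hein, 2017). For the quadratic activation, width $2d$ suffices (Soltanolkotabi et al., 2019), as does width about $\sqrt{2n}$ with a perturbed regularizer (Du and Lee, 2018). Soudry and Carmon (2016) reach $md\ge n$ for differentiable local minima of leaky ReLU networks, after multiplying each activation on each sample by independent noise. Xie et al. (2017) relate the loss at critical points to the diversity of the units. Ding et al. (2022) construct spurious local minima in wide networks with smooth activations.

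- **Capacity:** Fiat et al. (2019) show that $\tilde O(n/d)$ *frozen* random gates can memorize suitable data, which is a convex problem. Madden and Thrampoulidis (2024) prove that interpolating networks of width $O(n/d)$ exist for generic inputs. Neither result concerns the critical points that can arise when the features are trained.

- **Borrowed techniques:** Excluding bad critical points by counting dimensions is an idea from the Burer–Monteiro literature (Boumal et al., 2016), as is its smoothed version (Bhojanapalli et al., 2018). Our count of the conditions imposed by vanishing gradients is modeled on the classical study of double points (Terracini, 1911). The passage from strict saddles to GD uses Absil et al. (2005) and Lee et al. (2019).

## 2. Problem Statement and Contribution

The network is
$$f(x,\theta)=u_0^Tx+\sum_{k=1}^m(u_k^Tx)\,\sigma(w_k^Tx),\qquad\theta=(u,w),\tag{1}$$
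with linear weights $u=(u_0,\dots,u_m)$ and gates $w=(w_1,\dots,w_m)$. A factor $1/\sqrt m$ or $1/m$ can be absorbed into $\sigma$. Given inputs $x_1,\dots,x_n$ and labels $Y=(y_1,\dots,y_n)$, the residual and the loss are
$$r_i(\theta)=f(x_i,\theta)-y_i,\qquad L_\lambda(\theta)=\tfrac12\|r(\theta)\|^2+\tfrac\lambda2\|u\|^2 .$$

We train $u$ and the directions of the gates, so the parameter space is
$$\mathcal M=\{\theta:\|w_k\|=\rho_k,\ k=1,\dots,m\}.$$
This is weight normalization (Salimans and Kingma, 2016) with the gains left at their initial values. Put
$$K=\lceil2d^{2/3}\rceil,\qquad m_*=\frac{n}{d-2K}+\frac n{K^2}=\big(1+O(d^{-1/3})\big)\frac nd .$$
We have $d>2K$ for $d\ge70$, and $m_*<1.7\,n/d$ for $d\ge1000$.

Our contributions are the following.

- For $m>m_*$, every critical point of $L_0$ on $\mathcal M$ either has zero loss or is a strict saddle (Theorem 2). Conversely, if $\dim\mathcal M=d+m(2d-1)$ is less than $n$, almost no $Y$ can be fitted. So $m_*$ is optimal up to a factor that tends to $2$ as $d$ and $n/d$ grow.
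- From almost every initialization, GD on $L_\lambda$ converges to a point with $\|r\|=O(\lambda)$, at which $u$ is a minimum norm solution for the learned gates (Theorems 4 and 5).
- For perturbed inputs with $n=O(d^2)$ and monotone gates, GD with negative curvature steps fits any labels in polynomially many steps from every initialization (Theorem 6).
- Without gates, the analogue of Theorem 2 fails at every width $m\le n-2d+1$ (Proposition 7).

Sections 3 and 4 treat continuous and discrete time. Section 5 gives the polynomial bounds, and Section 6 treats networks without gates. Proofs not given in the text are in the appendices.

### 2.1 Notation

The matrix $X$ has rows $x_i^T$. Let $\Phi(w)$ be the $n\times(m+1)d$ matrix with rows $(x_i^T,\sigma(w_1^Tx_i)x_i^T,\dots,\sigma(w_m^Tx_i)x_i^T)$, so that $r=\Phi(w)u-Y$. For $v\in\mathbb R^d$ and $r\in\mathbb R^n$, define
$$B(v,r)=\sum_{i=1}^n r_i\,\sigma'(v^Tx_i)\,x_ix_i^T .$$
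Let $P_k$ be the projection onto $w_k^\perp$. Let $\mathbf B(w,r)$ be the linear map
$$(\zeta_1,\dots,\zeta_m)\mapsto\big(0,\;B(w_1,r)P_1\zeta_1,\;\dots,\;B(w_m,r)P_m\zeta_m\big).$$

Norms are Euclidean or operator norms, and $s_j(\cdot)$ is the $j$th largest singular value. We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the gradient and Hessian on $\mathcal M$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. A family of vectors is *separated* if none is zero and no two are equal up to sign.

### 2.2 Assumptions

- **(A1)** The function $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial. Its derivative has at most one zero, and $\sigma'(0)\ne0$.
- **(A2)** The matrix $X$ lies outside a Lebesgue null set, constructed in Appendix A, that depends only on $\sigma$, $n$ and $d$.
- **(A3)** We have $d\ge70$ and $m>m_*$, and the radii $\rho_k$ are positive and distinct.

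Assumption (A1) holds for the sigmoid, tanh, softplus, SiLU and GELU. Assumption (A2) holds almost surely for independent samples from any distribution with a density. The radii are almost surely distinct if they are the norms of Gaussian initial gates, whatever the variance. We assume nothing about the labels.

The next lemma is the main technical step. It takes the place of the usual lower bound on the smallest eigenvalue of the tangent kernel, and it holds for all gates and all residuals at once.

**Lemma 1.** *Assume (A1) and (A2). Let $r\ne0$ satisfy $X^Tr=0$. Call $v\in\mathbb R^d$ stationary if $\sum_ir_i\sigma(v^Tx_i)x_i=0$.*

1. *Every stationary $v$ satisfies $\operatorname{rank}B(v,r)>d-\sqrt{2n}$.*
2. *In any separated family of stationary vectors, fewer than $n/K^2$ members satisfy $\operatorname{rank}B(v,r)\le d-2K$.*

*If (A3) also holds, then for all gates with $\|w_k\|=\rho_k$ and all $r\neq0$,*
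$$\Phi(w)^Tr=0\quad\Longrightarrow\quad\operatorname{rank}\mathbf B(w,r)>n.\tag{2}$$

**Proof Idea:** A symmetric matrix must satisfy $q(q+1)/2$ equations to have corank $q$. A gate brings only $d$ free parameters, and the residual brings $n$. So a large corank at many gates is an overdetermined condition. The difficulty is to show that these equations are nearly independent as functions of $X$, for every choice of separated gates. This is done in Appendix A.

## 3. Continuous-Time Gradient Descent

The algorithm is as follows.

- Choose $\theta(0)\in\mathcal M$ and $\lambda\ge0$.
- Run $\dot\theta=-\operatorname{grad}L_\lambda(\theta)$, that is,
$$\dot u=-\Phi(w)^Tr-\lambda u,\qquad\dot w_k=-P_kB(w_k,r)u_k .$$

### 3.1 Critical points of the training loss

Let $(\xi,\zeta)$ be a tangent vector at $(u,w)$, so that $\zeta_k\perp w_k$. The geodesic in this direction has $\ddot w_k=-\|\zeta_k\|^2w_k/\rho_k^2$. Differentiating $L_\lambda$ twice along it gives
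$$\operatorname{Hess}L_\lambda[\xi,\zeta]=\|Dr(\xi,\zeta)\|^2+\lambda\|\xi\|^2+2\xi^T\mathbf B(w,r)\zeta+C(\zeta).\tag{3}$$
Here $Dr$ is the differential of the residual, and
$$C(\zeta)=\sum_{k=1}^m\sum_{i=1}^nr_i\,(u_k^Tx_i)\Big[\sigma''(w_k^Tx_i)(\zeta_k^Tx_i)^2-\sigma'(w_k^Tx_i)(w_k^Tx_i)\frac{\|\zeta_k\|^2}{\rho_k^2}\Big].$$
For unconstrained gates, (3) holds with $P_k=I$ and without the last term in the bracket.

**Theorem 2.** *Assume (A1) and (A2), and let $Y$ be arbitrary. A critical point of $L_0$ with nonzero loss is a strict saddle in each of the following cases.*

1. *The parameter space is $\mathcal M$, and (A3) holds.*
2. *The parameters are unconstrained, $d\ge70$, and the gates at the point include a separated family of more than $m_*$ vectors.*
3. *The parameters are unconstrained, $n<d^2/2$, and $m\ge n/(d-\sqrt{2n})$.*

*In particular, in cases 1 and 3 every local minimum has zero loss.*

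**Proof.** At such a point, $r\ne0$ and $\Phi^Tr=0$. Thus $X^Tr=0$ and every gate is stationary. In all three cases Lemma 1 gives $\operatorname{rank}\mathbf B>n$: use (2) in case 1, part 2 in case 2, and part 1 in case 3.

Since $\operatorname{rank}\Phi\le n$, there is a $\xi$ with $\Phi\xi=0$ and $\zeta:=\mathbf B^T\xi\ne0$. Then $Dr(\xi,0)=0$, and (3) gives
$$\operatorname{Hess}L_0[\xi,-t\zeta]=-2t\|\zeta\|^2+O(t^2).$$
This is negative for small $t>0$. ∎

Some condition on the gates is needed for large $n$. If $n>d(d+3)/2$, take $Y\ne0$ orthogonal to the values of all linear and quadratic forms on the inputs. Then $\theta=0$ is a critical point with positive loss and positive semidefinite Hessian. Distinct radii prevent the gates from collapsing in this way.

### 3.2 Bound on the residual

Since the gates range over a compact set, (2) can be made uniform. Define
$$\gamma=\min_{\|w_k\|=\rho_k,\ \|r\|=1}\ \max\big\{\|\Phi(w)^Tr\|,\ s_{n+1}(\mathbf B(w,r))\big\}.\tag{4}$$
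The function being minimized is continuous, and it is positive by (2). Hence $\gamma>0$ under (A1)–(A3).

We also have $|C(\zeta)|\le M\|r\|\|u\|\|\zeta\|^2$, where
$$M=\sqrt n\max_{i,k}\ \max_{\|v\|=\rho_k}\big(\|x_i\|^3|\sigma''(v^Tx_i)|+\|x_i\|^2|\sigma'(v^Tx_i)|/\rho_k\big).$$
Set $A=\max\{2M/\gamma^2,\,2/\gamma\}$. This constant depends only on $X$, $\sigma$ and the radii.

**Lemma 3.** *Suppose $\gamma>0$, $\lambda>0$ and $0\le\epsilon\le\lambda$. If $\|\operatorname{grad}L_\lambda(\theta)\|\le\epsilon$ and $\operatorname{Hess}L_\lambda(\theta)\succeq-\epsilon I$, then*
$$\|r\|\le A\big(\lambda\|u\|+\sqrt{\lambda\epsilon}\big).\tag{5}$$
*If $\epsilon=0$, then*
$$\|r\|\le A^2\lambda\|Y\|,\qquad\|u\|\le A\|Y\|,\qquad u=\arg\min\{\|u'\|:\Phi(w)u'=Y+r\}.\tag{6}$$

**Proof.** For (5) we may assume $r\neq0$. By (4), either $\|\Phi^Tr\|\ge\gamma\|r\|$ or $s_{n+1}(\mathbf B)\ge\gamma\|r\|$.

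In the first case, the bound $\|\Phi^Tr+\lambda u\|\le\epsilon$ gives $\gamma\|r\|\le\lambda\|u\|+\epsilon$, and (5) follows.

In the second case, there is an $(n+1)$-dimensional space of tangent directions $\zeta$ on which $\|\mathbf B\zeta\|\ge\gamma\|r\|\|\zeta\|$. Put $\xi=-\mathbf B\zeta/(2\lambda)$. The linear map $\zeta\mapsto Dr(\xi,\zeta)$ takes values in $\mathbb R^n$, so it vanishes at some unit vector $\zeta$ in this space. For that vector, (3) and $\epsilon\le\lambda$ give
$$0\le2\lambda\|\xi\|^2+2\xi^T\mathbf B\zeta+C(\zeta)+\epsilon\le-\frac{\gamma^2\|r\|^2}{2\lambda}+M\|r\|\|u\|+\epsilon .$$
Hence $\|r\|\le2M\lambda\|u\|/\gamma^2+\sqrt{2\lambda\epsilon}/\gamma$, which proves (5).

If $\epsilon=0$, then $\lambda u=-\Phi^Tr$. So $u$ lies in the row space of $\Phi$, which is the minimum norm property. Moreover,
$$\lambda\|u\|^2=-r^T(Y+r)\le\|r\|\|Y\|\le A\lambda\|u\|\|Y\|.$$
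This bounds $\|u\|$, and (5) then bounds $\|r\|$. ∎

### 3.3 Convergence

**Theorem 4.** *Assume (A1)–(A3). For every $Y$, every $\lambda>0$ and almost every $\theta(0)\in\mathcal M$, the flow converges to a point that satisfies (6). For $\lambda=0$ and almost every $\theta(0)$, the trajectory is either unbounded or converges to a point with zero loss.*

**Proof Idea:** Bounded trajectories of an analytic gradient flow converge, and almost none converge to a strict saddle. Lemma 3 and Theorem 2 describe the remaining limits. The details are in Appendix B.

## 4. Discrete-Time Gradient Descent

In discrete time we rescale the gates after each step.

- Choose $\theta(0)\in\mathcal M$, $\lambda>0$ and a step size $\eta>0$.
- Repeat the simultaneous updates
$$u\leftarrow u-\eta\big(\Phi(w)^Tr+\lambda u\big),\qquad w_k\leftarrow\rho_k\frac{w_k-\eta P_kB(w_k,r)u_k}{\|w_k-\eta P_kB(w_k,r)u_k\|}.$$

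**Theorem 5.** *Assume (A1)–(A3). For every $Y$, $\lambda>0$ and $F>0$, there is an $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and almost every $\theta(0)\in\mathcal M$ with $L_\lambda(\theta(0))<F$, the iterates converge to a point $\theta^*=(u^*,w^*)$, and*
$$\|r(\theta^*)\|\le A^2\lambda\|Y\|,\qquad\|u^*\|\le A\|Y\|.$$
*Among all linear weights that give the same training predictions with the gates $w^*$, the vector $u^*$ has minimum norm.*

The proof is in Appendix B. The level $F$ is arbitrary and affects only the step size. The last statement is the counterpart of the minimum norm characterization of Satpathi and Srikant (2021), with the learned gates in place of the initial ones.

## 5. Polynomial Bounds

Compactness gives no estimate for $A$. We now supply one in the range $n=O(d^2)$ considered by Oymak and Soltanolkotabi (2020), for small random perturbations of arbitrary inputs.

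Plain GD can be slow near saddles, so we count steps for the following standard variant. All steps follow geodesics and have a fixed length.

- If $\|\operatorname{grad}L_\lambda\|>\lambda$, step along the negative gradient.
- Otherwise, if the Hessian has an eigenvalue below $-\lambda$, step along a corresponding eigenvector. Choose its sign so that its inner product with the gradient is not positive.
- Otherwise, stop.

**Theorem 6.** *Let $p=\lfloor d/8\rfloor$, $d\le n\le p^2$ and $m>n/p$. Let $x_i=z_i+\tau g_i$, where $\|z_i\|\le1$, $0<\tau\le d^{-1/2}$, and the $g_i\sim\mathcal N(0,I_d)$ are independent. Suppose that $\beta\in(0,1]$ satisfies $\beta\le\rho_k\le1/\beta$ for all $k$, and that*
$$\sigma'(t)\ge\beta,\qquad|\sigma^{(j)}(t)|\le1/\beta\quad(0\le j\le3),\qquad\text{for }|t|\le3\max_k\rho_k .$$
*Then, with probability $1-O(e^{-cd})$ for an absolute constant $c>0$, we have $A\le\mathrm{poly}(n,1/\tau,1/\beta)$.*

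*On this event, let $Y$, $\theta(0)\in\mathcal M$ and $\varepsilon\in(0,1)$ be arbitrary. With suitable $\lambda$ and step length, the method stops at a point with $\|r\|\le\varepsilon$. The number of steps is polynomial in $n$, $m$, $1/\tau$, $1/\beta$, $1/\varepsilon$, $\|Y\|$ and $\|u(0)\|$.*

For the sigmoid or softplus with radii of order one, $\beta$ is a constant.

**Proof Idea:** Condition on half of the input coordinates. An off-diagonal block of $B$ is then Gaussian. The probability that this block is close to a matrix of low rank has an exponent of order $d^2$, which allows a union bound over all coefficient vectors in $\mathbb R^n$. See Appendix C.

## 6. Networks Without Gates

The proof of Theorem 2 uses the linearity of each unit in $d$ of its parameters. An ordinary unit is linear in only one. The next result shows that this difference changes the landscape.

**Proposition 7.** *Assume (A1) and $\sigma''(0)\ne0$, as holds for softplus, SiLU and GELU. Let $d\ge2$ and $1\le m\le n-2d+1$, and fix distinct positive radii. Consider the network*
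$$u_0^Tx+\sum_{k=1}^ma_k\sigma(w_k^Tx),\qquad\|w_k\|=\rho_k,$$
*with $u_0$, $a$ and $w$ all trained. There is a nonempty open set of data $(X,Y)$ for which the squared loss has a non-global local minimum with positive definite Hessian.*

The construction, in Appendix D, is in the spirit of Ding et al. (2022). Thus gating lowers the width needed to exclude spurious minima for generic data from at least $n-2d+2$ to about $n/d$.

## 7. Conclusions

For gated networks, about twice as many parameters as data points suffice to turn every non-optimal critical point into a strict saddle. This holds for any input distribution with a density and for any labels. GD with small weight decay then fits the data from almost every initialization, with no requirement that the features stay near their initial values.

Three limits should be kept in mind. The convergence question at width $O(n/d)$ for ordinary ReLU networks is not settled here. We do not bound the number of iterations of plain GD, and we bound $A$ only in the setting of Theorem 6. Finally, without weight decay we do not exclude trajectories that escape to infinity.

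## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.
- N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977, 2025.
- A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.
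- Y. Dauphin, A. Fan, M. Auli, D. Grangier. Language modeling with gated convolutional networks. *ICML*, 2017.
- T. Ding, D. Li, R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.*, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- J. Fiat, E. Malach, S. Shalev-Shwartz. Decoupling gating from linearity. Preprint, 2019.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
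- L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 2024.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 2022.
- A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.
- Q. Nguyen, M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.
- S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- T. Salimans, D. Kingma. Weight normalization. *NeurIPS*, 2016.
- S. Satpathi, R. Srikant. The dynamics of gradient descent for overparametrized neural networks. *L4DC*, 2021.
- N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
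- M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.
- D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. Preprint, 2016.
- A. Terracini. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rend. Circ. Mat. Palermo*, 1911.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazic. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
- B. Xie, Y. Liang, L. Song. Diverse neural network learns true target functions. *AISTATS*, 2017.

## Appendix A. Proof of Lemma 1

### A.1 Facts about dimension

Call a set *definable* if it is described by a first-order formula built from polynomials and from analytic functions restricted to compact intervals. Such sets have a dimension with the following properties (van den Dries and Miller, 1996; van den Dries, 1998, Chapter 4).

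- **(D1)** Let $\pi$ be a coordinate projection. Then $\dim\pi(Z)\le\dim Z$. If every fiber of $\pi|_Z$ has dimension at most $b$, then $\dim Z\le\dim\pi(Z)+b$.
- **(D2)** A definable subset of $\mathbb R^e$ has dimension less than $e$ if and only if its interior is empty. In that case it is Lebesgue null.
- **(D3)** A definable set that is locally contained in smooth submanifolds of dimension $b$ has dimension at most $b$.

To prove that an exceptional set of inputs is null, we first restrict all inputs and gates to a ball of integer radius. Every set considered below is then definable. A countable union over the radius removes the restriction.

### A.2 Conditions imposed by vanishing gradients

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. For a separated family $v=(v_1,\dots,v_J)$ and $Q=(Q_1,\dots,Q_J)\in\mathbb S^J$, put
$$h_Q(x)=\sum_{j=1}^J\sigma'(v_j^Tx)\,x^TQ_jx,\qquad N=\frac{Jd(d+1)}2,\qquad\delta=\frac{JK(K+1)}2 .$$

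**Lemma 8.** *Let $v$ be separated, and let $D\subset\mathbb S^J$ be a subspace with $\dim D>\delta$. Then the set of $x$ for which $Q\mapsto\nabla h_Q(x)$ has rank less than $K$ on $D$ has empty interior.*

**Proof.** We first show that $h_Q\equiv0$ implies $Q=0$. For $e$ in a dense subset of $\mathbb R^d$, the numbers $|v_j^Te|$ are nonzero and distinct. Expanding $h_Q(te)/t^2$ at $t=0$ gives
$$\sum_j(e^TQ_je)(v_j^Te)^\ell=0\qquad\text{whenever }\sigma^{(\ell+1)}(0)\ne0 .$$
By (A1) there are infinitely many such $\ell$. If some coefficient $e^TQ_je$ were nonzero, the nonzero term with the largest $|v_j^Te|$ would dominate the sum. So all coefficients vanish on a dense set of $e$, and $Q=0$.

Now suppose that the rank is less than $K$ on a nonempty open set. Choose a point $x^0$ of this set where the rank takes its largest value $k\le K-1$. Let $G(x)$ be the vector of values $h_Q(x)$ as $Q$ runs over a basis of $D$. Then $G$ has constant rank $k$ near $x^0$.

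Let $E_0$ be a $k$-dimensional complement of $\ker DG(x^0)$. By the constant rank theorem, every value that $G$ takes near $x^0$ is also taken on $x^0+E_0$.

Put $E=\operatorname{span}(x^0,E_0)$, so that $\dim E\le K$. Suppose that $Q\in D$ and that each quadratic form $Q_j$ vanishes on $E$. Then $h_Q$ vanishes on $x^0+E_0$, and hence near $x^0$. By analyticity it vanishes everywhere, so $Q=0$. Restriction to $E$ is therefore injective on $D$. This gives $\dim D\le\delta$, a contradiction. ∎

**Lemma 9.** *Suppose $K(s-Jd)\ge N$. For almost every $(x_1,\dots,x_s)$ and every separated $v=(v_1,\dots,v_J)$,*
$$\dim\{Q\in\mathbb S^J:\nabla h_Q(x_i)=0\text{ for all }i\le s\}\le\delta .\tag{7}$$

**Proof.** Let $D_t$ be the space of $Q$ with $\nabla h_Q(x_i)=0$ for all $i\le t$. Thus $\dim D_0=N$. Call $t$ *bad* if $\dim D_{t-1}>\delta$ and $\dim D_{t-1}-\dim D_t<K$.

If (7) fails, each index that is not bad lowers the dimension by at least $K$. There are fewer than $N/K\le s-Jd$ such indices. So at least $Jd+1$ indices are bad.

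Fix a set $T$ of $Jd+1$ indices, and let $Z_T$ be the set of $(v,x_1,\dots,x_s)$ for which $v$ is separated and every $t\in T$ is bad. Given $v,x_1,\dots,x_{t-1}$, the points $x_t$ that make $t$ bad form a set of dimension at most $d-1$, by Lemma 8 and (D2). Applying (D1) one point at a time gives
$$\dim Z_T\le Jd+sd-(Jd+1)<sd .$$
The projection of $Z_T$ onto the inputs is therefore null. There are only finitely many sets $T$. ∎

### A.3 Bounds on the corank

**Lemma 10.** *For almost every $(x_1,\dots,x_s)$, the following statements hold for all $c\in(\mathbb R\setminus\{0\})^s$.*

1. *If $s\ge d$, the corank $q$ of $\sum_ic_ix_ix_i^T$ satisfies $q(q+1)/2\le s$.*
2. *If $K(s-Jd)\ge N$ and $(v_1,\dots,v_J)$ is separated, the coranks $q_j$ of $\sum_ic_i\sigma'(v_j^Tx_i)x_ix_i^T$ satisfy*
$$\sum_{j=1}^J\frac{q_j(q_j+1)}2\le s+Jd+\delta .$$

**Proof.** We start with part 2. Fix integers $q_j$ with $\chi:=\sum_jq_j(q_j+1)/2>s+Jd+\delta$. The tuples in $\mathbb S^J$ with these coranks form a submanifold $\mathcal R$ of codimension $\chi$. For fixed $(v,c)$, define
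$$\Psi(x_1,\dots,x_s)=\Big(\sum_ic_i\sigma'(v_j^Tx_i)x_ix_i^T\Big)_{j\le J}\in\mathbb S^J .$$

We have $\langle Q,\Psi\rangle=\sum_ic_ih_Q(x_i)$. Hence $Q$ is orthogonal to the range of $D\Psi$ exactly when $\nabla h_Q(x_i)=0$ for all $i$. Wherever (7) holds, this range has codimension at most $\delta$.

Locally, $\mathcal R$ is the zero set of a submersion to $\mathbb R^\chi$. Wherever (7) holds, the composition of this submersion with $\Psi$ has rank at least $\chi-\delta$. By the implicit function theorem and (D3), the inputs that satisfy both (7) and $\Psi\in\mathcal R$ form a set of dimension at most $sd-\chi+\delta$.

The pair $(v,c)$ has $Jd+s$ coordinates. By (D1), the union of these sets over all $(v,c)$ has dimension at most
$$Jd+s+sd-\chi+\delta<sd .$$
This union is null, and Lemma 9 completes the proof of part 2.

For part 1, use the map $\Psi=\sum_ic_ix_ix_i^T$. A symmetric $Q$ is orthogonal to the range of $D\Psi$ exactly when $Qx_i=0$ for all $i$. So $\Psi$ is a submersion wherever the inputs span $\mathbb R^d$, which is almost everywhere. The same count shows that the spanning inputs admitting corank $q$ for some $c$ have dimension at most $s+sd-q(q+1)/2$. They form a null set if $q(q+1)/2>s$. ∎

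### A.4 Putting the bounds together

We can now specify the null set in (A2). We exclude the matrices $X$ for which any of the following occurs:

- some set of at most $d$ inputs is linearly dependent;
- some $d+1$ inputs lie on an affine hyperplane;
- the conclusion of Lemma 10 fails for some subset of the inputs and some $J$.

In particular, every nonzero $c$ with $X^Tc=0$ has at least $d+1$ nonzero entries. Let $r$ be as in Lemma 1, and let $s\ge d+1$ be the size of its support.

**Part 1.** Let $v$ be stationary, and put $c_i=r_i\sigma'(v^Tx_i)$. We claim that $c$ has at least $d+1$ nonzero entries. This is clear if $\sigma'$ has no zero.

Otherwise, let $z\ne0$ be the zero of $\sigma'$, and put $\tilde c_i=r_i(\sigma(v^Tx_i)-\sigma(z))$. The function $\sigma$ is strictly monotone on each side of $z$, so $\tilde c$ and $c$ have the same support. This support is nonempty, because at most $d$ inputs satisfy $v^Tx_i=z$. Stationarity and $X^Tr=0$ give $X^T\tilde c=0$, and the claim follows.

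Applying part 1 of Lemma 10 on the support of $c$, we obtain
$$\operatorname{corank}B(v,r)<\sqrt{2s}\le\sqrt{2n}.\tag{8}$$

**Part 2.** If $s<K^2$, then (8) shows that no stationary vector has corank $2K$ or more.

Suppose $s\ge K^2$, and let $J=\lceil s/K^2\rceil$. Then $JK^2/2\le s\le JK^2$. Since $K^2\ge4d$ and $K^3\ge8d^2$,
$$K(s-Jd)\ge JK^3/4\ge2Jd^2\ge N .$$
If $J$ separated vectors all had corank at least $2K$, part 2 of Lemma 10 on the support of $r$ would give
$$JK(2K+1)\le s+Jd+\delta\le J\big(\tfrac74K^2+\tfrac12K\big).$$
This is false. So at most $J-1<n/K^2$ members of the family have corank at least $2K$.

**Implication (2).** If $\Phi(w)^Tr=0$, then $X^Tr=0$ and all gates are stationary. They are separated because their norms are positive and distinct. By part 2, more than $m-n/K^2$ of them satisfy $\operatorname{rank}B(w_k,r)\ge d-2K+1$. Multiplication by $P_k$ lowers the rank by at most one. Therefore
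$$\operatorname{rank}\mathbf B(w,r)\ge(m-n/K^2)(d-2K)>n .\qquad∎$$

## Appendix B. Proofs of Theorems 4 and 5

We use two known results.

- **Łojasiewicz inequality** (see Absil et al., 2005). Let $L$ be analytic near $\theta^*$. There are $c>0$ and $\alpha\in(0,1)$ such that $\|\operatorname{grad}L(\theta)\|\ge c|L(\theta)-L(\theta^*)|^\alpha$ near $\theta^*$. This applies on $\mathcal M$ through analytic charts.
- **Avoidance of unstable fixed points** (Lee et al., 2019, Theorem 2). Let $g$ be a $C^1$ map from a manifold to itself whose differential is everywhere invertible. Consider the points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one. These points form a set of measure zero.

### B.1 Discrete time

Write $L=L_\lambda$, and let $g$ be the update map. The set $\{L\le F\}$ is compact because $\lambda>0$. On this set, $g$ tends to the identity in $C^1$ as $\eta\to0$, and
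$$g(\theta)=\theta-\eta\operatorname{grad}L+O(\eta^2\|\operatorname{grad}L\|^2).$$
So there is an $\eta_0$ such that, for $\eta\le\eta_0$, the differential $Dg$ is invertible on this set and
$$L(g(\theta))\le L(\theta)-\tfrac\eta2\|\operatorname{grad}L(\theta)\|^2 .\tag{9}$$
Also $\|g(\theta)-\theta\|\le\eta\|\operatorname{grad}L(\theta)\|$, because the rescaling is the projection onto a ball from outside it. By (9), the open set $\{L<F\}$ is invariant under $g$.

Let $\theta^*$ be an accumulation point of the iterates. By (9), $\theta^*$ is critical, and $\Delta_t=L(\theta(t))-L(\theta^*)$ decreases to zero. If some $\Delta_t$ is zero, the iterates are constant from then on. Otherwise, concavity, (9) and the Łojasiewicz inequality give, whenever $\theta(t)$ is near $\theta^*$,
$$\Delta_t^{1-\alpha}-\Delta_{t+1}^{1-\alpha}\ge(1-\alpha)\Delta_t^{-\alpha}\,\tfrac\eta2\|\operatorname{grad}L(\theta(t))\|^2\ge\tfrac{(1-\alpha)c}2\,\|\theta(t+1)-\theta(t)\| .$$
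Sum this from a time at which $\theta(t)$ is sufficiently close to $\theta^*$. The remaining path stays near $\theta^*$ and has finite length. Hence $\theta(t)\to\theta^*$.

At a critical point, $Dg=I-\eta\operatorname{Hess}L$, so every strict saddle is an unstable fixed point. For almost every $\theta(0)$ we conclude that $\operatorname{Hess}L(\theta^*)\succeq0$. Lemma 3 with $\epsilon=0$ now proves Theorem 5. ∎

### B.2 Continuous time

The flow exists for all $t\ge0$, since $\int_0^t\|\dot\theta\|^2\le L(\theta(0))$ and $\mathcal M$ is complete. Its trajectories are bounded when $\lambda>0$.

Near an accumulation point of a bounded trajectory, the Łojasiewicz inequality gives $-\frac d{dt}\Delta^{1-\alpha}\ge(1-\alpha)c\|\dot\theta\|$. As in B.1, the trajectory converges to a critical point.

The time-one map of the flow has an invertible differential everywhere. At a critical point this differential equals $\exp(-\operatorname{Hess}L)$. So almost no trajectory converges to a strict saddle. Theorem 4 follows from Lemma 3 when $\lambda>0$, and from Theorem 2 when $\lambda=0$. ∎

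## Appendix C. Proof of Theorem 6

### C.1 A small ball estimate

Let $Z$ be an $a\times b$ matrix whose entries are independent Gaussians with variance $\tau^2$ and arbitrary means. If $\ell<a\le b\le d$, then
$$\mathbb P\big(s_{\ell+1}(Z)\le t\big)\le2^a(dt/\tau)^{(a-\ell)(b-\ell)} .\tag{10}$$

To see this, suppose $\|Z-Z'\|\le t$ with $\operatorname{rank}Z'\le\ell$. Among the rows of $Z'$, choose a basis of the row space with maximal volume, and add rows until $\ell$ have been chosen. By Cramer's rule, every other row of $Z'$ is a combination of these with coefficients in $[-1,1]$. So every other row of $Z$ is within $(\ell+1)t\le dt$ of the span of the chosen rows of $Z$.

For a fixed choice of rows, condition on those rows. The remaining $a-\ell$ events are independent, and each has probability at most $(dt/\tau)^{b-\ell}$. A union bound over the choices gives (10).

### C.2 Probability conditions

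Let $X_1$ consist of the first $4p$ columns of $X$, and $X_2$ of the next $4p$. Put
$$t_1=\frac\tau{4nd},\qquad\alpha=\frac{\beta t_1}{12n},\qquad t_2=\Big(\frac{\beta\alpha t_1\tau^3}{432\sqrt n\,d^3}\Big)^{1/2}.$$
Let $\mathcal C$ be the set of $c\in\mathbb R^n$ that satisfy $\|c\|\le1/\beta$ and have at least $2p$ entries of magnitude at least $\alpha$. We show that the following events hold together with probability at least $1-ne^{-d/2}-4^{-p}-2^{-p^2}$.

1. $\|x_i\|\le3$ for all $i$.
2. Every submatrix formed by $2p$ rows of $X_1$ has $s_{2p}>t_1$.
3. $s_{p+1}(\sum_ic_ix_ix_i^T)\ge\alpha t_1t_2/2$ for all $c\in\mathcal C$.

Event 1 fails with probability at most $ne^{-d/2}$, by Gaussian concentration. By (10), event 2 fails with probability at most $n^{2p}\,2^{2p}(4n)^{-2p-1}\le4^{-p}$.

For event 3, condition on a matrix $X_1$ satisfying event 2, and fix $c\in\mathcal C$. The matrix $X_1^T\operatorname{diag}(c)$ has $2p$ singular values that are at least $\alpha t_1$. Let the columns of $V$ be the corresponding right singular vectors. Since $X_1^T\operatorname{diag}(c)X_2$ is a block of $\sum_ic_ix_ix_i^T$,
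$$s_{p+1}\Big(\sum_ic_ix_ix_i^T\Big)\ge\alpha t_1\,s_{p+1}(V^TX_2).$$
Estimate (10) applies to the $2p\times4p$ matrix $V^TX_2$. So the left side exceeds $\alpha t_1t_2$, except with probability at most $4^p(dt_2/\tau)^{3p^2}$.

Take a $\nu$-net of $\mathcal C$, where $\nu=\alpha t_1t_2/(18\sqrt n)$, with at most $(3/(\beta\nu))^n$ points. Since $n\le p^2$, the total failure probability over the net is at most
$$\Big(\frac{216\sqrt n\,d^3t_2^2}{\beta\alpha t_1\tau^3}\Big)^{p^2}=2^{-p^2}.$$
On event 1, moving $c$ by $\nu$ changes the matrix by at most $9\sqrt n\,\nu=\alpha t_1t_2/2$. This gives event 3.

### C.3 Bound on $A$

Assume events 1–3. Let $\|r\|=1$, and let $r'$ keep the entries of $r$ of magnitude at least $t_1/(12n)$. Then $\|r-r'\|\le t_1/(12\sqrt n)$.

If $r'$ has fewer than $2p$ nonzero entries, events 1 and 2 give
$$\|\Phi(w)^Tr\|\ge\|X^Tr\|\ge t_1\|r'\|-3\sqrt n\,\|r-r'\|\ge t_1/4 .$$

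Otherwise, the vector $(r_i\sigma'(w_k^Tx_i))_i$ lies in $\mathcal C$ for every $k$. By event 3, each matrix $B(w_k,r)P_k$ has $p$ singular values that are at least $\alpha t_1t_2/2$. Since $mp>n$, the same lower bound holds for $s_{n+1}(\mathbf B)$.

Thus $\gamma\ge\min\{t_1/4,\ \alpha t_1t_2/2\}$. Together with $M\le36\sqrt n/\beta^2$, this gives $A\le\mathrm{poly}(n,1/\tau,1/\beta)$.

### C.4 Number of steps

Put
$$F=1+L_1(\theta(0)),\qquad\lambda=\min\{1,\ \varepsilon^2/(9A^2F)\}.$$
On the set $\{L_\lambda\le F\}$ we have $\|u\|\le\sqrt{2F/\lambda}$. Consider unit speed geodesics of length at most one that start in this set. Along them, the second and third derivatives of $L_\lambda$ are bounded by some $\Lambda\ge1$ that is polynomial in the quantities listed in the theorem.

Use steps of length $\lambda/\Lambda$. By Taylor's theorem, a gradient step lowers $L_\lambda$ by at least $\lambda^2/(2\Lambda)$, and a curvature step lowers it by at least $\lambda^3/(3\Lambda^2)$. So the method stops within $3F\Lambda^2/\lambda^3$ steps. At the final point, (5) with $\epsilon=\lambda$ gives
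$$\|r\|\le A(\sqrt{2\lambda F}+\lambda)\le3A\sqrt{\lambda F}\le\varepsilon.\qquad∎$$

## Appendix D. Proof of Proposition 7

The functions $t,\sigma(\rho_1t),\dots,\sigma(\rho_mt)$ are linearly independent, by the Taylor coefficient argument in Lemma 8. Choose $t_1,\dots,t_{m+1}$ at which their matrix of values is invertible. We can then choose $r_1,\dots,r_{m+1}$ so that $\sum_ir_it_i=0$ and so that $h(z)=\sum_{i\le m+1}r_i\sigma(zt_i)$ satisfies
$$h(\rho_k)=-2(d-1)\sigma(0)\qquad\text{for all }k.$$

Use the following inputs and residuals, where $T$ is a large constant:

- the points $t_ie_1$, with residuals $r_i$;
- the points $\pm Te_j$ for $2\le j\le d$, with residual $1$;
- any $n-m-2d+1$ further points, with residual $0$.

Then $X^Tr=0$, and
$$H(v):=\sum_{i=1}^nr_i\sigma(v^Tx_i)=h(v_1)+\sum_{j=2}^d\big[\sigma(Tv_j)+\sigma(-Tv_j)\big].$$
At $w_k=\rho_ke_1$, the function $H$ vanishes, and so does its gradient on the sphere of radius $\rho_k$. Its Hessian on that sphere is $\kappa_kI$, where
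$$\kappa_k=2T^2\sigma''(0)-h'(\rho_k)/\rho_k .$$
Take $T$ large enough that every $\kappa_k$ has the sign of $\sigma''(0)$.

Set $u_0=0$ and $a_k=b\operatorname{sign}\sigma''(0)$ with $b>0$. Choose $Y$ so that the residual at this point is $r$. The point is then critical, and the Hessian of the loss in a direction $(\xi_0,\dot a,\zeta)$ is
$$\|Dr(\xi_0,\dot a,\zeta)\|^2+\sum_ka_k\kappa_k\|\zeta_k\|^2 .$$

If this expression vanishes, then $\zeta=0$, and $\xi_0^Tx+\sum_k\dot a_k\sigma(w_k^Tx)$ vanishes at every input. The points $t_ie_1$ force $\dot a=0$ and $\xi_0^Te_1=0$. The points $\pm Te_j$ then force $\xi_0=0$. So the Hessian is positive definite, and the point is a local minimum with loss $\|r\|^2/2$.

Since $\kappa_1\ne0$, there is a $v$ with $\|v\|=\rho_1$ and $H(v)\ne0$. Hence $\|r+a\,\sigma(Xv)\|<\|r\|$ for some $a$. As $b\to0$ we have $Y\to-r$. For small $b$, the single unit $a\,\sigma(v^Tx)$ therefore has strictly smaller loss than our local minimum.

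By the implicit function theorem, a local minimum with positive definite Hessian persists under small changes of $(X,Y)$. The strict gap in the loss persists as well. ∎
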